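# SHARP DEVIATION BOUNDS FOR MARTINGALES WITHOUT REGULARITY CONDITIONS, WITH AN APPLICATION TO DELAY EQUATIONS

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G42, 60E15; Secondary 62M09.

*Key words and phrases.* martingale, self-normalization, chi-square distribution, maximum likelihood estimate, delay equation.

ABSTRACT. Let $M$ be a martingale in $\mathbb R^p$, $p\ge2$, with $T\ge2$ conditionally Gaussian increments. Liptser and Spokoiny bounded the tail of a studentized coordinate of $\langle M\rangle_T^{-1}M_T$ by $e^{-\lambda^2/2}$ times a polynomial of degree $p$, on an event where $\langle M\rangle_T$ is regular. We determine the worst case when that event is removed. For all $p,T\ge 2$ and $\lambda>0$, it lies between $1/2$ and $3e$ times the tail of a chi distribution with $(T-1)(p-1)+2$ degrees of freedom. The best possible degree of the polynomial is therefore $(T-1)(p-1)$. We also show that one-dimensional autonomous delay equations, with a linear initial path and suitably chosen smooth drift and diffusion coefficients, attain this worst case up to two degrees of freedom. Each delay period plays the role of one increment.

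## 1. INTRODUCTION. STATISTICAL EXAMPLES

In a Gaussian linear model with parameter $\theta\in\mathbb R^p$ and known noise level, the error of the maximum likelihood estimate (MLE) is $\widehat\theta-\theta=V^{-1}M$. Here $M$ is the terminal value of the score martingale and $V$ is its predictable quadratic variation. Inference about $z^*\theta$, where $z\ne0$ is fixed and $*$ denotes transposition, rests on the statistic

$$Z=\frac{z^*V^{-1}M}{\sqrt{z^*V^{-1}z}}.\tag{1.1}$$

We put $Z=0$ when $V$ is singular. For a deterministic nonsingular design, $Z$ is standard normal. This fails when the design reacts to the data, as it does in the next two examples.

*Example* 1.1 (Regression in batches). Observations $Y_i=f_i^*\theta+\varepsilon_i$, with independent standard normal errors, are collected in $K$ batches. The size and the design points of each batch are determined by the earlier batches. Then $M=\sum f_i\varepsilon_i$ and $V=\sum f_if_i^*$.

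*Example* 1.2 (Diffusion with delay). A real process is observed on $[0,T]$ and obeys

$$dX_t=\theta^*h(X_{t-\Delta})\,dt+s(X_{t-\Delta})\,dw_t.\tag{1.2}$$

Here $w$ is a Wiener process, the functions $h,s$ and the delay $\Delta>0$ are known, and the path on $[-\Delta,0]$ is given. With $f=h/s$,

$$M=\int_0^Tf(X_{t-\Delta})\,dw_t,\qquad V=\int_0^T(ff^*)(X_{t-\Delta})\,dt.\tag{1.3}$$

This is the model with delay from Example 1.2 of Liptser and Spokoiny (2000), with a vector parameter allowed. Set $K=\lceil T/\Delta\rceil$.

In both examples $M$ is a sum of $K$ conditionally Gaussian increments.

Write $p=d+1$, number the coordinates from $0$ to $d$, take $z=e_0$, and denote the entries of $V^{-1}$ by $w_{ij}$. Liptser and Spokoiny (2000, Theorem 2.2) proved that, for $d\ge1$ and $\lambda\ge\sqrt2$,

$$\boldsymbol P(|Z|>\lambda,\ \mathfrak A)\le4e\log(4S)\bigl(1+2\rho\sqrt{rd}\,\lambda\bigr)^d\lambda e^{-\lambda^2/2},\tag{1.4}$$

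where, with constants $b,\rho>0$ and $S,r\ge1$,

$$\mathfrak A=\Bigl\{b\le w_{00}^{-1}\le bS,\quad w_{00}\|V\|\le r,\quad\max_{j\ge1}|w_{0j}|/w_{00}\le\rho\Bigr\}.$$

This bound does not depend on the number of increments. To obtain a confidence interval from it, however, one must control the probability of $\mathfrak A^c$. We ask what remains of (1.4) when $\mathfrak A$ is removed.

Most later self-normalized inequalities also involve the size or shape of $V$. The mixture bounds of de la Peña, Lai and Shao (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011) contain a regularizing matrix and a determinant. Those of Whitehouse, Wu and Ramdas (2023) contain a condition number.

Some such dependence is known to be needed. For large sample size $N$, Khamaru et al. (2021) constructed adaptive designs under which every estimate of one coordinate has worst-case normalized squared risk at least of order $p\log N$; see also Lin et al. (2023). The closest result to ours is that of Chen, Qian, Rakhlin and Zhivotovskiy (2026). They consider $T$ scalar Rademacher innovations with unrestricted predictable design. They show that the largest expectation of the full norm $M^*V^{-1}M$ has order $\log T$ for $p=1$ and order $T$ for $p\ge2$. These results give orders of magnitude of moments, and they do not identify the factor in front of $e^{-\lambda^2/2}$.

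We find the whole worst-case tail of a single coordinate, up to an absolute constant. Let $\chi_n$ denote the length of a standard normal vector in $\mathbb R^n$. For $p\ge2$, $T\ge2$ and every $\lambda>0$,

$$\tfrac12\,\boldsymbol P(\chi_n>\lambda)\le\sup\boldsymbol P(|Z|>\lambda)\le3e\,\boldsymbol P(\chi_n>\lambda),\qquad n=(T-1)(p-1)+2,\tag{1.5}$$

where the supremum is over martingales in $\mathbb R^p$ with $T$ conditionally Gaussian increments.

As $\lambda\to\infty$, the tail of $\chi_n$ has order $\lambda^{n-2}e^{-\lambda^2/2}$. Hence, for $p,T\ge2$, a polynomial of degree $p$ suffices without regularity conditions exactly when $T=2$ or $(T,p)=(3,2)$. The degree $(T-1)(p-1)$ is already needed when only the condition $w_{00}\|V\|\le r$ is deleted from $\mathfrak A$.

The Cauchy–Schwarz inequality gives an upper bound with $(T-1)p+1$ degrees of freedom. The main point of our upper bound is that each intermediate increment contributes one degree less, while the constant does not grow with $T$.

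Section 2 proves (1.5). Section 3 returns to the examples and shows that the autonomous equation (1.2) can imitate nearly extremal martingales.

## 2. DEVIATION PROBABILITY FOR MARTINGALES

### 2.1. The model in discrete time

Let $(M_t)_{0\le t\le T}$ be adapted to $(\mathcal F_t)$, with values in $\mathbb R^p$ and $M_0=0$. We assume that

$$\text{given }\mathcal F_{t-1},\quad M_t-M_{t-1}\ \text{ has the law }\ \mathcal N(0,\Sigma_t),\tag{2.1}$$

where $\Sigma_t$ is $\mathcal F_{t-1}$-measurable and may be singular. Put $V_t=\langle M\rangle_t=\Sigma_1+\dots+\Sigma_t$. Define $Z_t$ by (1.1), and let $R_t=(M_t^*V_t^{-1}M_t)^{1/2}$. Both are set to zero when $V_t$ is singular. A linear change of coordinates reduces any $z\neq0$ to $e_0$.

Stopping preserves (2.1). The upper tail bounds below therefore hold also for the maximum over $t\le T$.

In proving upper bounds we may assume that $V_1$ is nonsingular. Indeed, add an independent $\mathcal N(0,\varepsilon I)$ vector to the first increment. As $\varepsilon\to0$, the new statistics converge to $Z_T$ and $R_T$ wherever $V_T$ is nonsingular, and Fatou's lemma applies.

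Throughout, the letter $\gamma$, with or without indices, denotes independent standard normal variables.

### 2.2. Two auxiliary inequalities

An even function on $\mathbb R$ is called *increasing* if it is nondecreasing on $[0,\infty)$, and *decreasing* if its negative is increasing. For $0\le a\le1$ define

$$P_au(x)=\boldsymbol Eu\bigl(ax+\sqrt{1-a^2}\,\gamma\bigr),\qquad Qu(x)=\boldsymbol Eu\bigl(\sqrt{x^2+\gamma^2}\bigr).$$

We use the standard fact that the length of a Gaussian vector with covariance proportional to the identity increases stochastically with the length of its mean. In particular, $P_a$ and $Q$ preserve increasing functions.

The $P_a$ are the Ornstein–Uhlenbeck operators. For smooth $u$ with derivatives of polynomial growth and $0<a<1$,

$$a\,\partial_aP_au=-\mathcal LP_au=-P_a\mathcal Lu,\qquad\mathcal Lu=u''-xu'.\tag{2.2}$$

Let $\mathcal C$ be the class of smooth, nonnegative, nondecreasing, convex functions on $[0,\infty)$ whose derivatives of each positive order are bounded. Fix $\phi\in\mathcal C$. For $k\ge0$, with $\chi_0=0$, put

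$$\psi_k(y)=\boldsymbol E\phi(y+\chi_k^2),\qquad u_k(x)=\psi_k(x^2),\qquad\mu_k=\boldsymbol E\phi(\chi_k^2).$$

Then $\psi_k\in\mathcal C$, $Qu_k=u_{k+1}$, $P_0u_k=\mu_{k+1}$ and $\mu_k\le\mu_{k+1}$. Finally, set

$$I_k(x)=\int_0^1\bigl(P_tu_k(x)-P_tu_k(0)\bigr)\frac{dt}t,\qquad H_k=u_k+I_k.$$

The integrand is bounded for fixed $x$, and $I_k'=\int_0^1P_tu_k'\,dt$. Thus $I_k$ is smooth, with derivatives of polynomial growth. It is even and increasing, and $I_k(0)=0$.

**Lemma 2.1.** *For all $a\in[0,1]$ and $k\ge1$,*

$$P_aQH_k\le H_{k+1}+2(\mu_{k+2}-\mu_{k+1}),\tag{2.3}$$

$$P_aH_2\le H_2+\mu_4-\mu_2.\tag{2.4}$$

*Proof.* We show that in each inequality the left side minus the right side is decreasing. It then suffices to check the point $x=0$.

By (2.2),

$$\mathcal LI_k=\mu_{k+1}-u_k.\tag{2.5}$$

Since $\chi_2^2$ is exponential with mean $2$, integration by parts gives $2\psi_k'=\psi_k-\psi_{k-2}$ for $k\ge2$. With $y=x^2$ we have $\mathcal Lu_k=4y\psi_k''+(2-2y)\psi_k'$, and so

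$$\mathcal LH_k(x)=\mu_{k+1}-\psi_{k-2}(y)-2y\,\psi_{k-2}'(y),\qquad k\ge2.$$

This function is decreasing, because $\psi_{k-2}$ is nondecreasing and convex. By (2.2), $P_aH_k-H_k=\int_a^1P_t\mathcal LH_k\,dt/t$ for $a>0$. Therefore

$$P_aH_k-H_k\ \text{ is decreasing for }k\ge2.\tag{2.6}$$

The case $a=0$ follows by continuity.

Next we compare $P_tQ$ with $QP_t$. The vector $t(x,\gamma_0)+\sqrt{1-t^2}\,(\gamma_1,\gamma_2)$ has independent coordinates, and the second one is standard normal. Hence $P_tQu_k(x)$ is the expectation of $u_k$ at the length of this vector. Rotate $(x,\gamma_0)$ onto the first axis and put

$$Y=t\sqrt{x^2+\gamma_0^2}+\sqrt{1-t^2}\,\gamma_1.$$

We obtain

$$P_tQu_k(x)-QP_tu_k(x)=\boldsymbol E\bigl[\psi_k\bigl(Y^2+(1-t^2)\gamma_2^2\bigr)-\psi_k(Y^2)\bigr].$$

By convexity the expression in brackets is nondecreasing in $|Y|$, and $|Y|$ increases stochastically with $|x|$. The left side is therefore increasing. Integrating its increments against $dt/t$ shows that $I_{k+1}-QI_k$ is increasing. Equivalently, $QH_k-H_{k+1}$ is decreasing. Together with (2.6), this shows that

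$$P_aQH_k-H_{k+1}=P_a(QH_k-H_{k+1})+(P_aH_{k+1}-H_{k+1})$$

is decreasing for $k\ge1$.

It remains to evaluate at zero. Two integrations by parts give

$$\boldsymbol E\,\mathcal LI_k(\chi_2)=\int_0^\infty x\bigl(e^{-x^2/2}I_k'(x)\bigr)'dx=-\boldsymbol EI_k(\chi_2).$$

Thus (2.5) yields $\boldsymbol EI_k(\chi_2)=\mu_{k+2}-\mu_{k+1}$. Since $H_k$ is increasing,

$$P_aQH_k(0)\le\boldsymbol EH_k(\chi_2)=2\mu_{k+2}-\mu_{k+1}.$$

As $H_{k+1}(0)=\mu_{k+1}$, this proves (2.3). Likewise,

$$P_aH_2(0)\le\boldsymbol Eu_2(\chi_1)+\boldsymbol EI_2(\chi_2)=\mu_4,\qquad H_2(0)=\mu_2,$$

which proves (2.4). □

The passage from convex moments to tails is a known device; see Pinelis (1998) and Bentkus (2004). We include the short argument.

**Lemma 2.2.** *Let $n\ge2$, and suppose that $\boldsymbol E\phi(Y^2)\le C\,\boldsymbol E\phi(\chi_n^2)$ for every $\phi\in\mathcal C$. Then $\boldsymbol P(|Y|>\lambda)\le eC\,\boldsymbol P(\chi_n>\lambda)$ for all $\lambda>0$.*

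*Proof.* The function $G(y)=\boldsymbol P(\chi_n^2>y)$ is log-concave on $\mathbb R$. With $\eta=-G'(\lambda^2)/G(\lambda^2)>0$, this gives $G(y)\le G(\lambda^2)e^{-\eta(y-\lambda^2)}$ for all $y$.

Take $c=\lambda^2-1/\eta$ and $\phi(y)=\eta(y-c)_+$. This function is a uniform limit of members of $\mathcal C$, and it exceeds $1$ for $y>\lambda^2$. Finally, $\boldsymbol E\phi(\chi_n^2)=\eta\int_c^\infty G(y)\,dy\le eG(\lambda^2)$. □

### 2.3. Bound for scalar martingale

The following by-product is used only for the delay equation with $p=1$. We make no claim that its polynomial factor is optimal.

**Proposition 2.1.** *Let $p=1$ and assume (2.1). Then, for $T\ge1$ and $\lambda>0$,*

$$\boldsymbol P(|Z_T|>\lambda)\le eT\,(1+\lambda^2/2)\,e^{-\lambda^2/2}.$$

*Proof.* Given $\mathcal F_{t-1}$, the variable $Z_t$ has the law of $aZ_{t-1}+\sqrt{1-a^2}\,\gamma$, where $a^2=V_{t-1}/V_t$. By (2.4),

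$$\boldsymbol E\phi(Z_T^2)\le\boldsymbol EH_2(Z_T)\le\mu_2+T(\mu_4-\mu_2)\le T\mu_4.$$

Apply Lemma 2.2 with $n=4$. □

### 2.4. Bound for vector martingale

From now on in this section, $p=d+1\ge2$. The next lemma replaces an arbitrary matrix step by one scalar step followed by $d$ new degrees of freedom.

**Lemma 2.3.** *Assume (2.1) with $V_1$ nonsingular. There are $\mathcal F_{t-1}$-measurable $a_t\in[0,1]$ such that, for every nonnegative even increasing $u$,*

$$\boldsymbol E\bigl(u(R_t)\mid\mathcal F_{t-1}\bigr)\le P_{a_t}Q^du(R_{t-1}),\tag{2.7}$$

$$\boldsymbol E\bigl(u(Z_t)\mid\mathcal F_{t-1}\bigr)\le Qu(R_{t-1}).\tag{2.8}$$

*Proof.* Put $U_t=V_t^{-1/2}M_t$, $U_0=0$ and $B=V_t^{-1/2}V_{t-1}^{1/2}$. We argue conditionally on $\mathcal F_{t-1}$. The law of $U_t$ is then $\mathcal N(BU_{t-1},I-BB^*)$.

Let $1\ge b_0\ge\dots\ge b_d$ be the singular values of $B$, and set $a=a_t=b_0$. By the singular value decomposition, $R_t$ is distributed as the length of a vector with coordinates $b_iy_i+\sqrt{1-b_i^2}\,\gamma_i$, where $\|y\|=R_{t-1}$.

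Let $c_i=b_i/a$, with $c_i=1$ if $a=0$. The same vector can be represented in law as

$$ay'+\sqrt{1-a^2}\,(\gamma_0,\dots,\gamma_d),\qquad y_i'=c_iy_i+\sqrt{1-c_i^2}\,\gamma_i'.$$

Here $y_0'=y_0$, and $(y_i')^2\le y_i^2+(\gamma_i')^2$ by the Cauchy–Schwarz inequality. So $y'$ is no longer than $(R_{t-1},\gamma_1',\dots,\gamma_d')$.

Substituting this last vector for $y'$ increases the resulting length stochastically. After the substitution, the first coordinate is $aR_{t-1}+\sqrt{1-a^2}\,\gamma_0$ and the other $d$ coordinates are independent standard normal. This proves (2.7).

For (2.8), note that $Z_t=\nu^*U_t$ for an $\mathcal F_{t-1}$-measurable unit vector $\nu$. With $y=B^*\nu$, the conditional law of $Z_t$ is that of $y^*U_{t-1}+\sqrt{1-\|y\|^2}\,\gamma$. The square of this variable is at most $R_{t-1}^2+\gamma^2$. □

**Theorem 2.1.** *Let $p\ge2$, $T\ge2$ and $n=(T-1)(p-1)+2$. Under (2.1),*

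$$\boldsymbol E\phi(Z_T^2)\le3\,\boldsymbol E\phi(\chi_n^2)\quad\text{for all }\phi\in\mathcal C,$$

*and, for all $\lambda>0$,*

$$\boldsymbol P(|Z_T|>\lambda)\le3e\,\boldsymbol P(\chi_n>\lambda).$$

*Proof.* Put $\overline H_k=H_k+2\mu_{k+1}$. Inequality (2.3) says that $P_aQ\overline H_k\le\overline H_{k+1}$ for $k\ge1$. Since $P_1$ is the identity, iteration gives

$$P_aQ^j\,\overline H_k\le\overline H_{k+j},\qquad j,k\ge1.\tag{2.9}$$

By (2.7), $\boldsymbol E\overline H_k(R_t)\le\boldsymbol E\overline H_{k+d}(R_{t-1})$. Use (2.8) at time $T$ and this inequality at the $T-1$ earlier times:

$$\boldsymbol E\phi(Z_T^2)\le\boldsymbol Eu_1(R_{T-1})\le\boldsymbol E\overline H_1(R_{T-1})\le\overline H_{n-1}(0)=\mu_{n-1}+2\mu_n\le3\mu_n.$$

Lemma 2.2 completes the proof. □

### 2.5. Lower bound

The example stores past noise in successive digits of the design vectors. This allows the effective weight of an observation to depend on its own error. Related feedback designs appear in Khamaru et al. (2021) and Chen et al. (2026), and the geometric amplification recalls the coding scheme of Schalkwijk and Kailath (1966). Our choice of the last increment is the worst-case second stage of Proschan and Hunsberger (1995).

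Take $\gamma_{t,j}$ for $1\le t\le T$ and $0\le j\le d$. Let $\mathcal F_t$ be generated by those with first index at most $t$. Choose finite weights $c_{t,j}$ such that:

- $c_{t,0}$ is $\mathcal F_{t-1}$-measurable;
- for $j\ge1$, the weight $c_{t,j}$ is $\mathcal F_t$-measurable, and $c_{T,j}=0$.

For $A>1$, truncate all weights to $[-A,A]$ and define

$$x_{t,j}=\sum_{i<t}A^{-i}c_{i,j},\qquad f_{t,j}=A^t(e_j-x_{t,j}e_0)\quad(j\ge1),\qquad f_{t,0}=c_{t,0}e_0.\tag{2.10}$$

These vectors are bounded and $\mathcal F_{t-1}$-measurable. The increments $\sum_jf_{t,j}\gamma_{t,j}$ therefore define a square integrable martingale satisfying (2.1).

**Lemma 2.4.** *At every sample point where $\sum c_{t,j}^2>0$, the matrix $V_T$ is nonsingular for large $A$. As $A\to\infty$,*

$$Z_T\to\frac{\sum c_{t,j}\gamma_{t,j}}{\bigl(\sum c_{t,j}^2\bigr)^{1/2}},\qquad w_{00}^{-1}\to\sum c_{t,j}^2,\qquad\frac{w_{0j}}{w_{00}}\to0\quad(j\ge1).$$

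*Proof.* Fix the sample point. The truncation is inactive for large $A$. For $v=(1,y_1,\dots,y_d)^*$,

$$v^*V_Tv=\sum_tc_{t,0}^2+\sum_{j\ge1}\sum_tA^{2t}(y_j-x_{t,j})^2.$$

The minimum is attained at $y_j=\sum_tA^{2t}x_{t,j}\big/\sum_tA^{2t}$. For $t<T$ we have $x_{T,j}-x_{t,j}=A^{-t}\bigl(c_{t,j}+O(1/A)\bigr)$. Hence $y_j=x_{T,j}+O(A^{-T-1})$.

For the minimizer it follows that $y_j\to0$ and that $v^*f_{t,j}\to c_{t,j}$ for all $t$ and $j$. In particular, the minimum is eventually positive. The lower $d\times d$ block of $V_T$ is a positive multiple of the identity, so $V_T$ is then nonsingular.

For a positive definite matrix, the minimizer is $v=V_T^{-1}e_0/w_{00}$ and the minimum is $w_{00}^{-1}$. Thus $Z_T=v^*M_T/\sqrt{v^*V_Tv}$, and the three limits follow. □

**Theorem 2.2.** *Let $p\ge2$, $T\ge2$ and $n=(T-1)(p-1)+2$. The suprema below are over square integrable martingales satisfying (2.1).*

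*(a) For every $\lambda>0$,*

$$\sup\boldsymbol P(|Z_T|>\lambda)\ge\tfrac12\boldsymbol P(\chi_n>\lambda)+\tfrac12\boldsymbol P(\chi_{n-1}>\lambda).$$

*(b) Fix $b>0$, $S>1$ and $\rho>0$. There is $c=c(p,T,S)>0$ such that, for all sufficiently large $\lambda$,*

$$\sup\boldsymbol P\Bigl(|Z_T|>\lambda,\ b\le w_{00}^{-1}\le bS,\ \max_{j\ge1}\frac{|w_{0j}|}{w_{00}}\le\rho\Bigr)\ge c\,\lambda^{(T-1)(p-1)}e^{-\lambda^2/2}.$$

*Proof.* Put

$$Y^2=\gamma_{1,0}^2+\sum_{t<T}\sum_{j\ge1}\gamma_{t,j}^2,\qquad g=\sqrt{(\lambda^2-Y^2)_+},$$

so that $Y\ge0$ has the law of $\chi_{n-1}$. Choose

$$c_{1,0}=1,\qquad c_{t,j}=\gamma_{t,j}/\gamma_{1,0}\quad(t<T,\ j\ge1),\qquad c_{T,0}=g/\gamma_{1,0},$$

and let the other weights be zero. By Lemma 2.4, almost surely,

$$|Z_T|\to\frac{|Y^2+g\gamma_{T,0}|}{\sqrt{Y^2+g^2}},\qquad w_{00}^{-1}\to\frac{Y^2+g^2}{\gamma_{1,0}^2}.$$

The first limit exceeds $\lambda$ if $Y>\lambda$, and also if $Y<\lambda$ and $\gamma_{T,0}>g$. By symmetry, the second of these events has probability

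$$\tfrac12\bigl[\boldsymbol P(\chi_n>\lambda)-\boldsymbol P(\chi_{n-1}>\lambda)\bigr].$$

Fatou's lemma gives (a).

For (b), multiplying $M$ by a constant reduces us to $b=2$. Collect the $n$ Gaussian variables used above in a vector $\Gamma$, with $\gamma_{1,0}$ first and $\gamma_{T,0}$ last. Its direction $\omega$ is independent of its length.

Fix a nondegenerate compact interval $J\subset(2,2S)$ and consider the event

$$\lambda^2<\|\Gamma\|^2<\lambda^2+1,\qquad\omega_1^{-2}\in J,\qquad\omega_n\ge1/2.$$

The conditions on $\omega$ have positive probability. The event thus has probability at least $2c\lambda^{n-2}e^{-\lambda^2/2}$ for some $c>0$.

For large $\lambda$, this event implies $Y<\lambda$, $\gamma_{T,0}>g$ and $\lambda^2/\gamma_{1,0}^2\in(2,2S)$. Lemma 2.4 and Fatou's lemma give (b). □

Theorems 2.1 and 2.2(a) prove (1.5).

### 2.6. The whole vector

For $p\ge3$ the same argument determines the worst case of the full self-normalized norm.

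**Theorem 2.3.** *Let $p\ge3$, $T\ge1$ and $N=T(p-1)+1$. For every $\lambda>0$, the supremum over martingales satisfying (2.1) obeys*

$$\boldsymbol P(\chi_N>\lambda)\le\sup\boldsymbol P(R_T>\lambda)\le3e\,\boldsymbol P(\chi_N>\lambda).$$

*Proof.* Since $d\ge2$, inequality (2.9) gives $P_aQ^du_0\le P_aQ^{d-1}\overline H_1\le\overline H_d$. Iterating (2.7), we get $\boldsymbol E\phi(R_T^2)\le\overline H_{Td}(0)\le3\mu_N$. Lemma 2.2 gives the upper bound.

For the lower bound, take the weights of the preceding proof with horizon $T+1$ and with $g$ replaced by $0$. Let $v$ be the minimizer from Lemma 2.4 for that horizon. Then $R_T\ge|v^*M_T|/\sqrt{v^*V_Tv}$. The right side converges to $Y$, which now has the law of $\chi_N$. □

## 3. STATISTICAL APPLICATIONS

In Example 1.1 each batch gives one increment satisfying (2.1). Conversely, for a given $\theta$, the past errors are functions of the past observations. The vectors (2.10) thus form an admissible design with $p$ observations per batch. Hence, for $p,K\ge2$, the worst case over designs obeys both inequalities in (1.5) with $T=K$.

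Example 1.2 is much more restrictive. The design at time $t$ is a fixed function of the single number $X_{t-\Delta}$. It has no direct access to the time or to the earlier path. Nevertheless, almost the same lower bound holds.

Call $(h,s)$ *admissible* if $h:\mathbb R\to\mathbb R^p$ and $s:\mathbb R\to\mathbb R$ are bounded Borel functions and $\inf s>0$. Equation (1.2) is then solved by successive integration over the periods $[(k-1)\Delta,k\Delta)$. Fix $\theta\in\mathbb R^p$ and the initial path $X_t=t$ for $-\Delta\le t\le0$. Define

$$\Psi(\lambda)=\sup_{(h,s)\text{ admissible}}\boldsymbol P\bigl(V\text{ is nonsingular},\ |\widehat\theta_0-\theta_0|>\lambda\sqrt{w_{00}}\bigr).$$

**Theorem 3.1.** *Let $K=\lceil T/\Delta\rceil\ge2$ and $\lambda>0$. If $p\ge2$ and $m=(K-1)(p-1)$, then*

$$\boldsymbol P(\chi_m>\lambda)\le\Psi(\lambda)\le3e\,\boldsymbol P(\chi_{m+2}>\lambda).$$

*If $p=1$, then*

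$$1-\boldsymbol P(\chi_1\le\lambda)^K\le\Psi(\lambda)\le eK(1+\lambda^2/2)e^{-\lambda^2/2}.$$

*The upper bounds hold for any deterministic continuous initial path. The lower bounds remain true when $h$ and $s$ are required to be infinitely differentiable.*

The proof rests on a simulation lemma. Partition $\mathbb R$ into finitely many intervals, called *letters*. For $k\le K$ and $j\le q$, let $F_{k,j}$ be an $\mathbb R^p$-valued function of words of length $k-1$. Evaluate it at the word formed by the letters containing $\gamma_{1,j},\dots,\gamma_{k-1,j}$, and put

$$M^\circ=\sum_{k,j}F_{k,j}\gamma_{k,j},\qquad V^\circ=\sum_{k,j}F_{k,j}F_{k,j}^*.$$

**Lemma 3.1.** *Let $\theta=0$. There is a sequence of admissible pairs of step functions, each with finitely many jumps, for which $(M,V)$ from (1.3) converges in law to $(M^\circ,V^\circ)$.*

*Proof.* The order of magnitude of $X$ will record the time and the word written so far. The value of $X$ divided by that magnitude will give the next letter. Fix an accuracy $\eta\in(0,1)$.

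*Step 1: slots and states.* Write a time in period $k$ as $(k-1)\Delta+u$, and call $u\in[0,\Delta)$ its phase. We use lengths

$$0<\ell_1<\dots<\ell_K=\frac{T-(K-1)\Delta}{q+1},$$

to be chosen later, and put $o_j=(j-1)\ell_K$. In period $k$ the phases are divided into the following *slots*:

- the *heads* $[o_j,o_j+\ell_k)$, for $j\le q$;
- the *cells* $[o_j+\ell_i,o_j+\ell_{i+1})$, for $j\le q$ and $k\le i<K$;
- the *tail* $[q\ell_K,\Delta)$.

The cells with $i=k$ are *idle*, and all other slots are *active*. In passing to period $k+1$, each head absorbs the idle cell that follows it, and the other slots stay the same. All heads of period $K$ end before time $T$. Realize $\gamma_{k,j}$ as $\ell_k^{-1/2}$ times the increment of $w$ over head $j$ of period $k$.

A *state* of period $k$ is a slot of that period, together with a word of length $k-1$ if the slot is a head. States of different periods are regarded as distinct. The *intended state* at a given time consists of the current slot and, on head $j$, the word of $\gamma_{1,j},\dots,\gamma_{k-1,j}$.

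Number the active states of period $k$ as $1,\dots,N_k$, so that earlier slots have smaller numbers. Assign values to the states of period $k$ by

$$\mathsf s=\begin{cases}B_k\beta_k^{2i}&\text{on active state }i,\\ B_k&\text{on idle states,}\end{cases}\qquad
\mathsf f=\begin{cases}F_{k,j}(\omega)/\sqrt{\ell_k}&\text{on head }j\text{ with word }\omega,\\0&\text{otherwise.}\end{cases}$$

Take $B_K=\beta_K=1$. For $k<K$, constants $\beta_k>1$ and $B_k\ge C_k>0$ are chosen below.

*Step 2: decoding.* We define maps $D_k$ from $\mathbb R$ to the states of periods $1,\dots,k$. For $x\in[-\Delta,0)$, let $D_1(x)$ be the state of period $1$ whose slot contains $x+\Delta$. Elsewhere let $D_1(x)$ be the tail of period $1$.

For $|x|\le C_k$, put $D_{k+1}(x)=D_k(x)$. Suppose next that

$$B_k\beta_k^{2i-1}<|x|\le B_k\beta_k^{2i+1},\qquad1\le i\le N_k.$$

If state $i$ is not a head, $D_{k+1}(x)$ is the same slot in period $k+1$. If state $i$ is head $j$ with word $\omega$, then $D_{k+1}(x)$ is head $j$ of period $k+1$. Its word is $\omega$ followed by the letter containing $x/(B_k\beta_k^{2i}\sqrt{\ell_k})$. For all remaining $x$, let $D_{k+1}(x)$ be the tail of period $k+1$.

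Let $\widetilde X$ have the given initial path and satisfy, in period $k$,

$$d\widetilde X_t=\mathsf s\bigl(D_k(\widetilde X_{t-\Delta})\bigr)\,dw_t.$$

Let $E_k$ be the total time in period $k$ during which $D_k(\widetilde X_{t-\Delta})$ is not the intended state. Let $E_k'$ be the total time during which it is a state of an earlier period. Both are $\mathcal F_{(k-1)\Delta}$-measurable, and $E_1=E_1'=0$.

Once all $\ell_k$ and $\beta_k$ are known, we choose $C_k$ and $B_k$ for $k=1,\dots,K-1$ in this order. Take $C_k$ larger than the earlier $C_i$ and than all values of $\mathsf s$ from earlier periods. Take it also so large that

$$\boldsymbol E\sup_{t\le(k-1)\Delta}\widetilde X_t^2\le\eta C_k^2.\tag{3.1}$$

Then take $B_k\ge C_k$ with $2\sqrt\Delta\,C_k/B_k\le\eta\ell_1/K$.

Given $\mathcal F_{(k-1)\Delta}$, the variable $\widetilde X_{(k-1)\Delta+u}$ is Gaussian with variance at least $B_k^2(u-E_k')_+$. For $u>E_k'$, it lies in $[-C_k,C_k]$ with conditional probability at most $C_k/(B_k\sqrt{u-E_k'})$. Integration over $u$ gives $\boldsymbol EE_{k+1}'\le\boldsymbol EE_k'+\eta\ell_1/K$. Hence

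$$\boldsymbol EE_k'\le\eta\ell_1,\qquad k\le K.\tag{3.2}$$

*Step 3: propagation of accuracy.* Let $k<K$ and suppose that $\boldsymbol EE_k\le\beta_k^{-4N_k}$. Fix a phase $u$ interior to a slot of period $k$ other than a head. Let $J$ be this slot if it is active, and the preceding head if it is idle. Let $i$ be the number of the intended state on $J$. Let $\zeta$ be the increment of $w$, in period $k$, over the part of $J$ before $u$. We claim that

$$\boldsymbol E\left|\frac{\widetilde X_{(k-1)\Delta+u}}{B_k\beta_k^{2i}}-\zeta\right|\le\frac{2+(qK+1)\sqrt\Delta}{\beta_k^2}.\tag{3.3}$$

Indeed, $\widetilde X_{(k-1)\Delta+u}/B_k-\beta_k^{2i}\zeta$ is the sum of three terms.

1. The initial value $\widetilde X_{(k-1)\Delta}/B_k$. Its second moment is at most $1$ by (3.1).
2. The stochastic integral of the difference between the actual and the intended values of $\mathsf s/B_k$. Its second moment is at most $\beta_k^{4N_k}\boldsymbol EE_k\le1$.
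3. The intended contribution of the slots other than $J$, up to phase $u$. It consists of at most $qK+1$ increments of $w$, with coefficients at most $\beta_k^{2i-2}$.

Since $i\ge1$, the claim follows.

The variable $\zeta$ is a nondegenerate Gaussian. When $u$ is in the idle cell after head $j$, it equals $\sqrt{\ell_k}\,\gamma_{k,j}$. Decoding at phase $u$ of period $k+1$ is correct provided that:

- the difference in (3.3) is at most $1/\beta_k$ in absolute value;
- $2/\beta_k<|\zeta|<\beta_k-1$;
- $\zeta$ is farther than $1/\beta_k$ from $\sqrt{\ell_k}$ times each endpoint of a letter.

By (3.3), the probability of failure is at most a number $\kappa(u,\beta_k)\le1$ that tends to zero as $\beta_k\to\infty$. This number depends on $\ell_k,\dots,\ell_K$. It does not depend on the parameters of earlier periods or on any $B_i,C_i$. Integrating over the phases outside the heads, we get

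$$\boldsymbol EE_{k+1}\le q\ell_k+\int\kappa(u,\beta_k)\,du.\tag{3.4}$$

We now choose the lengths and ratios backwards, starting from $\varepsilon_K=\eta\ell_K$. For $k=K-1,\dots,1$:

- take $\ell_k<\ell_{k+1}$ with $q\ell_k\le\varepsilon_{k+1}/2$;
- take $\beta_k$ so large that the integral in (3.4) is at most $\varepsilon_{k+1}/2$;
- put $\varepsilon_k=\min(\eta\ell_k,\beta_k^{-4N_k})$.

Afterwards choose $C_k,B_k$ as in Step 2. Since $E_1=0$, induction gives

$$\boldsymbol EE_k\le\varepsilon_k\le\eta\ell_k,\qquad k\le K.\tag{3.5}$$

*Step 4: the autonomous equation.* The intended values of $\mathsf f$, used as the integrand in (1.3), produce exactly $(M^\circ,V^\circ)$. Let $F$ bound the norms of all values of the $F_{k,j}$. By (3.2) and (3.5), the expected squared $L^2[0,T]$ distance between the decoded and the intended integrands is at most

$$4F^2\sum_k\Bigl(\frac{\boldsymbol EE_k}{\ell_k}+\frac{\boldsymbol EE_k'}{\ell_1}\Bigr)\le8KF^2\eta.$$

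The pair $(M,V)$ built from the decoded integrand therefore converges in law to $(M^\circ,V^\circ)$ as $\eta\to0$.

Finally, put $s=\mathsf s\circ D_K$, $f=\mathsf f\circ D_K$ and $h=sf$. These functions do not depend on time. We have $D_K=D_k$ on $[-C_k,C_k]$. By (3.1), outside an event of probability at most $K\eta$, we have $|\widetilde X_{t-\Delta}|\le C_k$ throughout period $k$, for every $k<K$. Outside that event, induction over the periods shows that the solution of (1.2) coincides with $\widetilde X$, and that the integrands coincide too. □

*Proof of Theorem 3.1.* The integrand in (1.3) during period $k$ is $\mathcal F_{(k-1)\Delta}$-measurable. The score martingale sampled at the times $k\Delta\wedge T$ therefore satisfies (2.1). Theorem 2.1 and Proposition 2.1 give the upper bounds.

For the lower bounds, first let $\theta=0$. The set of pairs $(M,V)$ with $V$ positive definite and $|Z|>\lambda$ is open. Lemma 3.1 thus gives $\Psi(\lambda)\ge\boldsymbol P(|Z^\circ|>\lambda)$, where $Z^\circ$ is computed from $(M^\circ,V^\circ)$.

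If $p\ge2$, take $q=d$ and let $F_{k,j}$ be the vectors $f_{k,j}$ from (2.10) with horizon $K$. Use the weights $c_{k,0}=0$ and $c_{k,j}=g(\gamma_{k,j})$ for $k<K$, $j\ge1$. Here $g$ is a nowhere vanishing step function with finitely many jumps. Let $A\to\infty$, and then let $g$ tend pointwise to the identity. By Lemma 2.4, $Z^\circ$ tends to

$$\Bigl(\sum_{k<K}\sum_{j=1}^d\gamma_{k,j}^2\Bigr)^{1/2},$$

which has the law of $\chi_m$.

If $p=1$, take $q=1$. Put $F_{k,1}=A^k$ when $|\gamma_{i,1}|\le\lambda$ for all $i<k$, and $F_{k,1}=0$ otherwise. As $A\to\infty$, $Z^\circ$ tends to the first $\gamma_{k,1}$ outside $[-\lambda,\lambda]$, whenever there is one. This gives the stated lower bound.

To obtain smooth coefficients, mollify $f$ and $s$ with compactly supported kernels of shrinking width. For almost every $t$, the variable $X_{t-\Delta}$ almost surely avoids the finitely many jumps. By bounded convergence and induction over the periods, the solutions and the pairs $(M,V)$ converge in probability.

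For general $\theta$, keep $f$ and $s$ fixed and take $h=\varepsilon sf$. The factor $\varepsilon$ cancels in (1.1). Moreover, $dX_t=s(X_{t-\Delta})\,d\overline w_t$, where

$$d\overline w_t=dw_t+\varepsilon\,\theta^*f(X_{t-\Delta})\,dt.$$

Since $f$ is bounded, Girsanov's theorem shows that the law of $\overline w$ tends to Wiener measure in total variation as $\varepsilon\to0$. Also, $\int f\,dw-\int f\,d\overline w=O(\varepsilon)$ uniformly. The lower bounds for $\theta=0$ therefore carry over. □

**Corollary 3.1.** *In the setting of Theorem 3.1, fix $\alpha\in(0,1)$ and let $\lambda_\alpha=\inf\{\lambda>0:\Psi(\lambda)\le\alpha\}$. For $p\ge2$,*

$$\Bigl|\lambda_\alpha-\sqrt{(p-1)(\lceil T/\Delta\rceil-1)}\Bigr|\le C(\alpha),$$

*where $C(\alpha)$ depends only on $\alpha$. For $p=1$, we have $\lambda_\alpha\sim\sqrt{2\log(T/\Delta)}$ as $T/\Delta\to\infty$.*

*Proof.* We have $\boldsymbol E(\chi_n-\sqrt n)^2\le\boldsymbol E(\chi_n^2-n)^2/n=2$. Each fixed quantile of $\chi_n$ is therefore within a constant of $\sqrt n$, and the first assertion follows.

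For the second, put $\lambda=c\sqrt{2\log K}$ in the bounds for $p=1$. The lower bound tends to $1$ if $c<1$, and the upper bound tends to $0$ if $c>1$. □

Thus the restriction to a regularity event cannot be removed from a bound that is uniform in the observation time, even within the autonomous delay model with one parameter. For $p\ge2$, Theorem 3.1 leaves a gap of two degrees of freedom, which we have not closed. Its lower bounds use a nonconstant diffusion coefficient and a nonconstant initial path, and we make no claim about the case $s\equiv1$.
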